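\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionstatic}{Assumption 4$'$}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Shrinking Neighborhood Estimation through one exponential moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantees of Jin, Shen, Lee and Shoemaker for
Shrinking Neighborhood Estimation (SNE): strong consistency, and stretched
exponential decay of the decision loss under dynamic and static sampling.
All of them follow from one bound on an exponential moment of the
neighborhood sample size. That bound uses only the nesting of the
neighborhoods and the tower property. The argument needs no additional
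assumption and allows the sampling rule to react to past responses. It also
replaces the original Lambert $W$ rate constants by elementary constants that
are strictly larger.
\end{abstract}

\section{Introduction}

When the best decision depends on a continuous context, a simulation study
cannot replicate every decision-context pair. \citet{Jin23} address this with
SNE, which estimates the performance of a decision by averaging single
observations from nearby contexts. Their main result is that SNE is consistent
(their Theorem~1) and that its decision loss after $t$ runs is at most
$\exp\{-(H_y-o(1))t^{1/(1+\xi)}\}$ (their Theorem~2). Here $\xi$ controls how
fast the neighborhoods shrink, and $H_y$ is explicit. The result covers every
sequential rule whose sampling density is bounded below. A variant for static
rules (their Theorem~3) leads to the allocation behind their algorithm CONE
(their Theorem~4). We prove all four theorems and keep their numbering.

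\subsection{Challenges from a random neighborhood size}

The number $\Psi$ of observations that SNE averages is random. The original
proof introduces a threshold with a free parameter. Below the threshold it
uses a large deviation estimate for $\Psi$, and above it a conditional normal
tail bound. Optimizing the parameter produces the Lambert function. The whole
calculation is done once for dynamic rules and once for static rules, and the
variance estimator receives a separate chi-square analysis.

A second difficulty is dependence. The original proof treats the errors as
independent centered normals after conditioning on $\Psi$ and on their
variances. This is valid when the rule ignores the responses. When the rule
reacts to them, as CONE does, $\Psi$ can carry information about the errors.

\subsection{Estimation under sequential budget allocation}

Two streams of work are relevant. The first concerns local averaging under
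adaptive sampling. \citet{YZ02} prove strong consistency of a randomized
allocation rule based on nonparametric estimates. \citet{DG10} bound the error
of a kernel estimator with martingale noise in terms of a random occupation
time. \citet{KSZ18} analyze single-observation shrinking balls by martingale
methods, and \citet{Jin20} bring shrinking balls to contextual selection.
The closest work is \citet{Jin23} and its journal version \citep{Jin26}.
We have seen only the abstract of the latter, so our statements and
comparisons refer to the 2023 text.

The second stream concerns error exponents in ranking and selection.
\citet{GJ04} derive them for fixed allocations. For adaptive allocations,
\citet{WTP23} relate the large deviations of sample means to those of sampling
proportions. We borrow three standard devices: exponential supermartingales
\citep[see][]{HRMS20}, summation over all possible pairs of sample sizes
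\citep[as in][]{ACF02}, and the familiar use of the binomial generating
function to average a bound $e^{-zN}$ over a random count $N$.

\subsection{Gaps and Contributions}

A wrong comparison based on $m$ observations has probability of order
$e^{-zm}$ for some $z>0$. This suggests bounding $Ee^{-z\Psi}$ directly,
without estimating the tail of $\Psi$. Our contributions are as follows.
\begin{enumerate}
\item If $N_k$ counts the observations in the $k$th ball, then
$\Psi\ge\min(k,N_k)$ on every sample path. This bounds $Ee^{-z\Psi}$ in a few
lines. The bound is unchanged when the noise is exponentially tilted, so we
never condition on $\Psi$.
\item That one bound gives the consistency of both estimators and both rate
theorems. It replaces the three lemmas of \citet{Jin23}, the chi-square
analysis, the Lambert optimization and the separate static calculation.
\item The resulting rate constants are elementary and strictly larger.
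\end{enumerate}

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:sne} states
the results on SNE, and Section~\ref{sec:allocation} treats budget allocation.
Section~\ref{sec:conclusion} concludes. All proofs are in
Section~\ref{sec:proofs}, and none relies on the papers cited above.

\section{Problem Definition}\label{sec:problem}

Let $\chi$ be a finite set of at least two decisions. Let
$Y\subset\mathbb R^d$ be a bounded set of contexts, with interior $Y^\circ$.
Decision $x$ has expected performance $f_x(y)$, and $x^*=x^*(y)$ denotes a
minimizer over $x$. Write $\Delta_x(y)=f_x(y)-f_{x^*}(y)$.

After $t$ runs we select a minimizer $\hat x^{(t)}(y)$ of estimates
$\hat f_x^{(t)}(y)$, with ties broken in any way. For a metric
$\operatorname{dist}$ on $\mathbb R$ and a distribution $P_Y$ of contexts, the
decision loss at $y$ and the total loss on $S\subset Y^\circ$ are
\[
\upsilon^{(t)}(y)=E\operatorname{dist}\bigl(f_{\hat x^{(t)}(y)}(y),f_{x^*}(y)\bigr),
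\qquad
\varpi_S^{(t)}=\int_S\upsilon^{(t)}\,dP_Y .
\]

\subsection{Simulation model and assumptions}

Run $i$ chooses $(x_i,y_i)\in\chi\times Y^\circ$ and then observes
$G_i=f_{x_i}(y_i)+\epsilon_i$. Let $\F_i$ be the history through run $i$. Let
$\F_i^-$ be the history just before its response, generated by $\F_{i-1}$ and
$(x_i,y_i)$. The following assumptions of \citet{Jin23} hold throughout.

\begin{assumption}\label{as:f}
Each $f_x$ is bounded and Lipschitz on $Y$.
\end{assumption}
\begin{assumption}\label{as:sigma}
We have $\epsilon_i=\sigma_{x_i}(y_i)Z_i$, where $Z_i$ is standard normal and
each $\sigma_x:Y\to(0,\infty)$ is Lipschitz.
\end{assumption}
\begin{assumption}\label{as:indep}
Runs are simulated independently: $Z_i$ is independent of $\F_i^-$.
\end{assumption}

\paragraph{Remark:} Assumption~\ref{as:indep} spells out what independent runs
mean when the design points are chosen sequentially. Of the Lipschitz
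conditions we use only continuity.

\section{Shrinking Neighborhood Estimation}\label{sec:sne}

Fix $c,\xi>0$ and put $\alpha=1/(1+\xi)$. For $y\in Y^\circ$, let
$B_m=B(y,r_m)$ be the open ball of radius $r_m=cm^{-\xi/d}$. Its volume is
$Cm^{-\xi}$, where $C=\pi^{d/2}c^d/\Gamma(d/2+1)$.

Fix a decision $x$ and a stage $t$. Say that run $i\le t$ \emph{hits} $B_m$ if
$x_i=x$ and $y_i\in B_m$. Let $N_m$ be the number of hits. Let $I_m$ consist of
the first $m$ of them, or all of them if $N_m<m$. Set
\[
\Psi=\max\bigl(\{0\}\cup\{m\ge1:N_m\ge m\}\bigr),\qquad I_0=\emptyset .
\]
The SNE estimates are
\[
\hat f_x^{(t)}(y)=\frac1\Psi\sum_{i\in I_\Psi}G_i,\qquad
\hat\sigma_x^{(t)}(y)^2=\frac1{\Psi-1}\sum_{i\in I_\Psi}
\bigl(G_i-\hat f_x^{(t)}(y)\bigr)^2 .
\]
They take arbitrary values while $\Psi<1$ and $\Psi<2$, respectively. When
several decisions are involved we write $\Psi_x$ and $I_{x,m}$.

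This is the ``passive greedy'' rule of \citet{Jin23}, which freezes the sample
in $B_m$ at its $m$th hit and uses the most recently frozen sample. Indeed,
$B_m$ receives its $m$th hit before $B_{m+1}$ receives its $(m+1)$st, so the
most recent index is the largest. Note that, for a fixed $m$, \emph{the event
$\{i\in I_m\}$ belongs to $\F_i^-$}.

\subsection{Properties of SNE under random sampling}

Let $a^{(i)}(x,y)$ be the conditional density of $(x_i,y_i)$ given $\F_{i-1}$.
A \emph{weight} at stage $t$ is a product $M=L_1\cdots L_t$ in which
\[
L_i\ge0\ \text{ is $\F_i$-measurable},\qquad E[L_i\mid\F_i^-]\le1 .
\]
The constant $1$ is a weight, and every weight has $EM\le1$. For $a,z>0$ define
\[
q(z)=z^\xi(1-e^{-z}),\qquad h(a,z)=\bigl[Ca\,q(z)\bigr]^\alpha .
\]

\begin{lemma}\label{lem:moment}
Suppose that $a^{(i)}(x,\cdot)\ge a>0$ on $B(y,\rho)\subset Y^\circ$ for all
$i$, and let $z>0$. There is $t_0=t_0(a,z,\rho)$ such that, for every
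$t\ge t_0$ and every weight $M$,
\[
E\bigl[Me^{-z\Psi}\bigr]\le(1+e^z)\,e^{-h(a,z)t^\alpha}.
\]
\end{lemma}

\paragraph{Remarks:} This is our only estimate on $\Psi$. To show that an event
is unlikely, we find for each possible sample size a weight that is
exponentially large on that event. For a false selection this gives the next
lemma.

\begin{lemma}\label{lem:selection}
Let $y\in Y^\circ$ have a unique optimum $x^*$. Let $a_x,z_x>0$, $x\in\chi$, be
such that $a^{(i)}(x,\cdot)\ge a_x$ on a fixed neighborhood of $y$ for all $i$,
and
\begin{equation}\label{eq:condition}
2\bigl(z_x\sigma_x^2(y)+z_{x^*}\sigma_{x^*}^2(y)\bigr)<\Delta_x(y)^2
\qquad\text{for all }x\ne x^* .
\end{equation}
Then $x^*$ is optimal throughout a neighborhood $V$ of $y$, and
\[
\sup_{y'\in V}P\{\hat x^{(t)}(y')\ne x^*\}
=O\Bigl(t^2\exp\bigl\{-t^\alpha\min_{x\in\chi}h(a_x,z_x)\bigr\}\Bigr).
\]
\end{lemma}

To state the original constants, let $w(z)=-W_{-1}(-e^{-z-1})$, where $W_{-1}$
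is the lower Lambert branch. Equivalently, $w(z)$ is the root $w>1$ of
$w=1+z+\ln w$. Put
\[
q_W(z)=z^{1+\xi}/w(z),\qquad
h_W(a,z)=\bigl[Ca\,q_W(z)\bigr]^\alpha=(Ca)^\alpha z\,w(z)^{-\alpha}.
\]
Both $e^z$ and $w(z)$ exceed $1+z$, so $1-e^{-z}>z/(1+z)>z/w(z)$. Hence
\begin{equation}\label{eq:compare}
h(a,z)>h_W(a,z)>0 .
\end{equation}

\subsubsection{Analysis under Dynamic Random Sampling}

\begin{assumption}\label{as:dynamic}
There is $\lambda_L>0$ such that $a^{(i)}>\lambda_L$ on $\chi\times Y^\circ$
for all $i$.
\end{assumption}

\begin{theorem}\label{thm:consistency}
Under Assumption~\ref{as:dynamic}, for every $x\in\chi$ and $y\in Y^\circ$,
\[
\hat f_x^{(t)}(y)\to f_x(y)\quad\text{and}\quad
\hat\sigma_x^{(t)}(y)\to\sigma_x(y)\qquad\text{almost surely.}
\]
\end{theorem}

\begin{theorem}\label{thm:dynamic}
Under Assumption~\ref{as:dynamic}, let $y\in Y^\circ$ have a unique optimum,
and put
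\[
\zeta(y)=\min_{x\ne x^*}
\frac{\Delta_x(y)^2}{2(\sigma_x^2(y)+\sigma_{x^*}^2(y))}.
\]
Then
\[
\liminf_{t\to\infty}-t^{-\alpha}\ln\upsilon^{(t)}(y)
\ \ge\ R_y:=h(\lambda_L,\zeta(y))
\ >\ H_y:=h_W(\lambda_L,\zeta(y))\ >\ 0 .
\]
\end{theorem}

\paragraph{Remarks:} $H_y$ is the constant of \citet{Jin23}. For example, if
$\zeta(y)=1$, then $R_y/H_y\approx1.99^{\alpha}$.

\subsubsection{Analysis under Static Random Sampling}

\begin{assumptionstatic}
Every $a^{(i)}$ equals one deterministic density $a(x,y)$, which is positive
and continuous in $y\in Y^\circ$.
\end{assumptionstatic}

\begin{theorem}\label{thm:static}
Under Assumption 4$'$, let $y\in Y^\circ$ have a unique optimum, and put
\[
\zeta_x(y)=\frac{\Delta_x(y)^2}{4\sigma_x^2(y)}\quad(x\ne x^*),\qquad
\zeta_{x^*}(y)=\frac{\min_{x\ne x^*}\Delta_x(y)^2}{4\sigma_{x^*}^2(y)} .
\]
Then
\[
\liminf_{t\to\infty}-t^{-\alpha}\ln\upsilon^{(t)}(y)
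\ \ge\ R'_y:=\min_{x}h\bigl(a(x,y),\zeta_x(y)\bigr)
\ >\ H'_y:=\min_{x}h_W\bigl(a(x,y),\zeta_x(y)\bigr).
\]
\end{theorem}

\paragraph{Remarks:} $H'_y$ is again the original constant. The corresponding
display in \citet{Jin23} is printed with $\lim$. Its verbal statement and its
proof concern the lower limit, and we read it that way.

The next statement contains their Propositions 1--3. As in their proofs, the
loss is taken to be bounded. This holds for both the probability of false
selection and the expected opportunity cost.

\begin{proposition}\label{prop:total}
Suppose that $\operatorname{dist}(f_x(y),f_{x^*}(y))$ is bounded in $(x,y)$.
Let $S\subset Y^\circ$ be a nonempty compact set on which the optimum is
unique. Under Assumption~\ref{as:dynamic}, we have
$\varpi^{(t)}_{Y^\circ}\to0$ and
\[
\liminf_{t\to\infty}-t^{-\alpha}\ln\varpi_S^{(t)}
\ \ge\ \min_{y\in S}R_y\ >\ \min_{y\in S}H_y\ >\ 0 .
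\]
Under Assumption 4$'$, the display holds with $R'_y$ and $H'_y$.
\end{proposition}

\section{Optimal static budget distribution}\label{sec:allocation}

\begin{theorem}\label{thm:allocation}
Let $S$ be as in Proposition~\ref{prop:total}, with positive volume, and let
$\varphi$ be $q_W$ or $q$. Among probability densities $a$ on $\chi\times S$,
the quantity
\[
\inf_{x\in\chi,\ y\in S}\bigl[Ca(x,y)\,\varphi(\zeta_x(y))\bigr]^\alpha
\]
is maximized by $a^*(x,y)\propto1/\varphi(\zeta_x(y))$.
\end{theorem}

\paragraph{Remarks:} For $\varphi=q_W$ the objective is $\inf_S H'_y$, and
$a^*$ is the target density of CONE. For $\varphi=q$ it is $\inf_S R'_y$, and
$a^*$ involves no special function. Like the original, this theorem optimizes
a bound for static rules. We do not claim that a rule which tracks $a^*$
inherits its rate; see \citet{LW26} for obstructions in the finite setting.

\section{Conclusion}\label{sec:conclusion}

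The consistency and rate guarantees of SNE follow from one exponential moment
of the neighborhood sample size. Nested balls bound that moment, and the bound
survives tilting of the noise. This treats dynamic and static rules together
and improves the constants for both. We make no claim that the new constants
are sharp.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{ACF02}
Auer P, Cesa-Bianchi N, Fischer P (2002) Finite-time analysis of the multiarmed
bandit problem. \emph{Machine Learning} 47:235--256.

\bibitem[Delattre and Ga\"iffas(2010)]{DG10}
Delattre S, Ga\"iffas S (2010) Nonparametric regression with martingale
increment errors. arXiv:1010.6209.

\bibitem[Glynn and Juneja(2004)]{GJ04}
Glynn P, Juneja S (2004) A large deviations perspective on ordinal
optimization. \emph{Proc. 2004 Winter Simulation Conference}.

\bibitem[Howard et~al.(2020)]{HRMS20}
Howard SR, Ramdas A, McAuliffe J, Sekhon J (2020) Time-uniform Chernoff bounds
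via nonnegative supermartingales. \emph{Probability Surveys} 17:257--317.

\bibitem[Jin et~al.(2020)]{Jin20}
Jin X, Shen Y, Lee LH, Chew EP, Shoemaker CA (2020) A hybrid of shrinking ball
method and optimal large deviation rate estimation in continuous contextual
simulation optimization with single observation.
\emph{Proc. 2020 Winter Simulation Conference}.

\bibitem[Jin et~al.(2023)]{Jin23}
Jin X, Shen Y, Lee LH, Shoemaker CA (2023) Contextual Optimizer through
Neighborhood Estimation for prescriptive analysis. arXiv:2308.10235.

\bibitem[Jin et~al.(2026)]{Jin26}
Jin X, Shen Y, Lee LH (2026) Contextual optimizer through neighborhood
estimation for prescriptive analytics. \emph{INFORMS Journal on Computing},
doi:10.1287/ijoc.2025.1134.

\bibitem[Kiatsupaibul et~al.(2018)]{KSZ18}
Kiatsupaibul S, Smith RL, Zabinsky ZB (2018) Single observation adaptive search
for continuous simulation optimization.
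\emph{Operations Research} 66:1713--1727.

\bibitem[Li and Wan(2026)]{LW26}
Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value
of targeting rate-optimal sample allocations. arXiv:2611.41669.

\bibitem[Wang et~al.(2023)]{WTP23}
Wang P-A, Tzeng R-C, Proutiere A (2023) Best arm identification with fixed
budget: A large deviation perspective. arXiv:2312.12137.

\bibitem[Yang and Zhu(2002)]{YZ02}
Yang Y, Zhu D (2002) Randomized allocation with nonparametric estimation for a
multi-armed bandit problem with covariates.
\emph{Annals of Statistics} 30:100--121.

\end{thebibliography}

\section{Proof of statements}\label{sec:proofs}

\subsection{Lemma \ref{lem:moment}}
\begin{proof}
Let $k\ge1$ and $j=\min(k,N_k)$. If $j\ge1$, then $B_j\supset B_k$ gives
$N_j\ge N_k\ge j$. So $\Psi\ge j$ in every case, and
\[
e^{-z\Psi}\le e^{-zk}+e^{-zN_k}.
\]
Suppose that $r_k\le\rho$, and let $J_i$ indicate that run $i$ hits $B_k$.
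Since $J_i$ is $\F_i^-$-measurable,
\[
E[L_ie^{-zJ_i}\mid\F_{i-1}]\le E[e^{-zJ_i}\mid\F_{i-1}]
\le1-(1-e^{-z})\,aCk^{-\xi}.
\]
Apply this successively to the factors of
$Me^{-zN_k}=\prod_{i\le t}L_ie^{-zJ_i}$. Together with $EM\le1$, it gives
\[
E[Me^{-z\Psi}]\le e^{-zk}+\exp\{-(1-e^{-z})\,aCk^{-\xi}t\}.
\]
At the real value $\kappa=h(a,z)t^\alpha/z$ of $k$, both terms equal
$e^{-h(a,z)t^\alpha}$. Take $k=\lfloor\kappa\rfloor$, which satisfies $k\ge1$
and $r_k\le\rho$ for large $t$. Rounding down multiplies the first term by at
most $e^z$ and does not increase the second.
\end{proof}

\subsection{Lemma \ref{lem:selection}}
\begin{proof}
We abbreviate the subscript $x^*$ to $*$. By continuity and
\eqref{eq:condition}, there is a ball $U=B(y,2\rho)\subset Y^\circ$ on which
the density bounds hold and for which, with $s_x=\sup_U\sigma_x$,
\[
\delta_x:=\inf_Uf_x-\sup_Uf_*>0,\qquad
2(z_xs_x^2+z_*s_*^2)\le\delta_x^2\qquad(x\ne x^*).
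\]
In particular $x^*$ is optimal on $V=B(y,\rho)$. Choose $m_0\ge1$ with
$r_{m_0}\le\rho$, and put $K=\exp(m_0\max_xz_x)$. Fix $x\ne x^*$, and form all
estimates at a point $y'\in V$.

For integers $0\le m,n\le t$, write $\ell=\min(z_xm,z_*n)$. We construct a
weight $M_{m,n}$ such that
\begin{equation}\label{eq:large}
KM_{m,n}\ge e^{\ell}\quad\text{on the event }
\{\hat f_x\le\hat f_*,\ \Psi_x=m,\ \Psi_*=n\}.
\end{equation}
If $\min(m,n)<m_0$, take $M_{m,n}=1$. Otherwise take
\[
M_{m,n}=\prod_{i\le t}
\exp\Bigl\{\theta_i\epsilon_i-\tfrac12\theta_i^2\sigma_{x_i}^2(y_i)\Bigr\},
\qquad
\theta_i=\frac{2\ell}{\delta_x}
\Bigl(\frac{\one\{i\in I_{*,n}\}}{n}-\frac{\one\{i\in I_{x,m}\}}{m}\Bigr).
\]
This is a weight, because $\theta_i$ is $\F_i^-$-measurable and $\epsilon_i$ is
conditionally a centered normal with variance $\sigma_{x_i}^2(y_i)$. On the
event in \eqref{eq:large}, the two samples have exactly $m$ and $n$ points, all
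in $U$. Therefore
\begin{align*}
\sum_i\theta_i\epsilon_i
&=\frac{2\ell}{\delta_x}(\hat f_*-\hat f_x)-\sum_i\theta_if_{x_i}(y_i)
\ \ge\ 2\ell,\\
\frac12\sum_i\theta_i^2\sigma_{x_i}^2(y_i)
&\le\frac{2\ell^2}{\delta_x^2}\Bigl(\frac{s_x^2}{m}+\frac{s_*^2}{n}\Bigr)
\le\frac{2\ell}{\delta_x^2}\,(z_xs_x^2+z_*s_*^2)\ \le\ \ell .
\end{align*}
This proves \eqref{eq:large}. Since $e^{-\ell}\le e^{-z_xm}+e^{-z_*n}$, it
follows that
\[
\one\{\hat f_x\le\hat f_*\}\le
K\sum_{m,n=0}^tM_{m,n}\bigl(e^{-z_x\Psi_x}+e^{-z_*\Psi_*}\bigr).
\]
Take expectations and apply Lemma~\ref{lem:moment} on $B(y',\rho)\subset U$.
No constant depends on $y'$. A false selection requires
$\hat f_x\le\hat f_*$ for some $x\ne x^*$, so summing over $x$ finishes the
proof.
\end{proof}

\subsection{Theorem \ref{thm:consistency}}
\begin{proof}
Let $G$ be normal with mean $f_x(y)$ and standard deviation
$\sigma=\sigma_x(y)$. Fix $j\in\{1,2\}$, $\delta>0$ and a sign, and put
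$g(u)=\pm(u^j-E[G^j])-\delta$.

The function $\theta\mapsto Ee^{\theta g(G)}$ is finite for
$2|\theta|\sigma^2<1$. At $0$ it has value $1$ and derivative $-\delta$. Hence
$Ee^{\theta g(G)+z}<1$ for some $\theta,z>0$ with $2\theta\sigma^2<1$. With
$g,\theta,z$ fixed, this Gaussian integral is continuous in the mean and
standard deviation of $G$ as long as $2\theta\sigma^2<1$. So the inequality
also holds for the response of decision $x$ at every context in some ball
$B_{m_0}\subset Y^\circ$. Consequently
\[
M_m=\prod_{i\in I_m}e^{\theta g(G_i)+z}\quad(m\ge m_0),\qquad
M_m=1\quad(0\le m<m_0)
\]
are weights. If $\sum_{i\in I_\Psi}g(G_i)\ge0$, then
$e^{zm_0}M_\Psi\ge e^{z\Psi}$. By Lemma~\ref{lem:moment},
\[
P\Bigl\{\sum_{i\in I_\Psi}g(G_i)\ge0\Bigr\}
\le e^{zm_0}\sum_{m=0}^tE[M_me^{-z\Psi}]
=O\bigl(te^{-h(\lambda_L,z)t^\alpha}\bigr),
\]
which is summable in $t$. Lemma~\ref{lem:moment} with $M=1$ also gives
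$E\sum_te^{-\Psi}<\infty$, so $\Psi\to\infty$ almost surely.

Apply the Borel--Cantelli lemma with both signs and all rational $\delta>0$.
It shows that $A_j:=\Psi^{-1}\sum_{i\in I_\Psi}G_i^j\to E[G^j]$ almost surely.
Thus $\hat f_x^{(t)}(y)=A_1\to f_x(y)$ and
$\hat\sigma_x^{(t)}(y)^2=\frac{\Psi}{\Psi-1}(A_2-A_1^2)\to\sigma^2$.
\end{proof}

\subsection{Theorems \ref{thm:dynamic} and \ref{thm:static}}
\begin{proof}
Since $\chi$ is finite, $\upsilon^{(t)}(y)$ is at most a constant times
$P\{\hat x^{(t)}(y)\ne x^*\}$. For $0<\gamma<1$, apply
Lemma~\ref{lem:selection} with
\[
(a_x,z_x)=
\begin{cases}
(\lambda_L,\ \gamma\zeta(y))&\text{for Theorem~\ref{thm:dynamic}},\\
(\gamma a(x,y),\ \gamma\zeta_x(y))&\text{for Theorem~\ref{thm:static}}.
\end{cases}
\]
The density bounds hold by Assumption~\ref{as:dynamic} in the first case and
by continuity of $a$ in the second. In both cases the left side of
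\eqref{eq:condition} is at most $\gamma\Delta_x(y)^2$. So the lower limit is at
least $\min_xh(a_x,z_x)$. Let $\gamma\uparrow1$ and use \eqref{eq:compare}.
\end{proof}

\subsection{Proposition \ref{prop:total}}
\begin{proof}
Under Assumption~\ref{as:dynamic}, Theorem~\ref{thm:consistency} shows that for
each $y\in Y^\circ$, almost surely, $\hat x^{(t)}(y)$ is optimal for all large
$t$. Bounded convergence gives $\upsilon^{(t)}(y)\to0$, and then
$\varpi^{(t)}_{Y^\circ}\to0$.

On $S$ the optimum is locally constant, so $R_y$ and $H_y$ are continuous
there. Their minima are attained, and the strict inequalities follow from
\eqref{eq:compare}. Fix $b<\min_SR_y$. By Lemma~\ref{lem:selection}, with the
choices in the preceding proof and $\gamma$ close to $1$, each $y\in S$ has a
neighborhood on which $\upsilon^{(t)}=O(e^{-bt^\alpha})$ uniformly. Finitely
many of these cover $S$, so $\varpi_S^{(t)}=O(e^{-bt^\alpha})$. Let
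$b\uparrow\min_SR_y$. The same argument applies to $R'_y$ and $H'_y$.
\end{proof}

\subsection{Theorem \ref{thm:allocation}}
\begin{proof}
This is the equalization argument of \citet{Jin23} in direct form. By
continuity, $Q=\sum_x\int_Sdy/\varphi(\zeta_x(y))$ is finite and positive. If
$a(x,y)\varphi(\zeta_x(y))\ge b$ on $\chi\times S$, then dividing by
$\varphi(\zeta_x(y))$ and integrating gives $1\ge bQ$. The density
$a^*(x,y)=1/(Q\varphi(\zeta_x(y)))$ attains $b=1/Q$.
\end{proof}

\end{document}
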